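\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\wm}{w_{\min}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of Mitra's Algorithm\\ for Clustering Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\paragraph{Preface.}
The algorithm and the theorem treated here are due to Mitra. They appeared in a 2008 thesis \cite{mitra08} and later in the article \cite{mitra26}, whose Theorem~9 we reprove.

\begin{abstract}
Mitra showed that a rotationally invariant algorithm, built from the singular value decomposition and $k$-means, exactly recovers the clusters of a separated mixture of Bernoulli product distributions. We give a short proof under the original separation condition. One matrix inequality controls both the accuracy of the computed centers and the sizes of their clusters. The Chernoff bound takes the place of Vu's theorem on the norm of a random matrix. We do not need the extra density assumption or the extra logarithmic factors of the later analysis by Seif and Chen.
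\end{abstract}

\section{Introduction}

We give a short proof that Mitra's algorithm \cite{mitra26} clusters mixtures of discrete distributions. The input consists of $m$ random vectors in $\{0,1\}^n$, each drawn from one of $k$ product distributions, and the task is to group them by distribution without a single error. McSherry \cite{mcsherry01} solved the corresponding problem for graphs with a clean-up step that depends on the coordinate system. Mitra's algorithm, designed in response to a conjecture of McSherry, uses only Euclidean geometry. It estimates the centers from one half of the data and sends each sample of the other half to the nearest estimate.

An analysis has to establish two properties of these estimates. They must be close to the true centers. They must also have small coordinates, so that their inner products with a sparse $0/1$ vector are concentrated. The second property holds when each estimate is an average of many samples.

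Most of the work in the earlier proofs \cite{mitra26,seifchen24} goes into these two properties. Both start from a bound on the spectral norm of the noise, which Mitra takes from Vu \cite{vu05}. Both then pass through four estimates: the error of the rank-$k$ approximation, the error of the $k$-means centers, the number of misplaced samples, and the error of the averages that the algorithm returns. We simplify this in two ways.

First, we estimate the returned averages directly. Replacing every sample by the average of its cluster amounts to multiplying the data matrix by an orthogonal projection. A one-line identity shows that the product is close to the matrix of true centers (Lemma~\ref{lem:frobenius}), and both properties then follow from one pigeonhole argument. The $k$-means centers are never located, and no errors between pairs of clusters are tracked.

Second, a sharp bound on the noise is unnecessary. The separation condition already contains a term $\log m$, and this term pays for the logarithm lost in the matrix Chernoff bound, whose short proof we include. The only facts we quote in the proof are the optimality of the truncated singular value decomposition, the Golden--Thompson inequality, and Hoeffding's inequality.

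Section~\ref{sec:model} gives the model and the sources of the ideas we borrow. Section~\ref{sec:algorithm} recalls the algorithm, and Section~\ref{sec:analysis} contains the proof.

\section{Model}\label{sec:model}

Let $k\ge2$ and $0<\sigma^2\le1$, and fix centers $\mu_1,\dots,\mu_k\in[0,\sigma^2]^n$. A sample from $D_r$ is a vector in $\{0,1\}^n$ with independent coordinates and mean $\mu_r$. The set $[m]$ has a hidden partition into clusters $T_r$ of size $w_rm>0$, and $\wm=\min_r w_r$. The data is an $n\times m$ matrix $A$ with independent columns, column $j$ being drawn from $D_r$ when $j\in T_r$. Put $M=\E A$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. Logarithms are natural.

Mitra assumes $\sigma^2\ge(\log^6 n)/n$. We need only $\sigma^2\ge(\log^2 n)/n$. The main hypothesis is unchanged.

\medskip
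\noindent\textbf{Separation condition:} Whenever $r\ne s$,
\begin{equation}\label{eq:separation}
\|\mu_r-\mu_s\|^2\ \ge\ \frac{8100\,ck\sigma^2}{\wm}\Bigl(1+\frac nm+\log m\Bigr).
\end{equation}
Here $c\ge1$ is a constant. We will show that $c=6$ suffices for exact recovery with high probability (Theorem~\ref{thm:main}). The left side of \eqref{eq:separation} is at most $n\sigma^2$, so the condition forces $n\ge8100$ and $\wm m\ge8100k$.

\paragraph{Related Work.}
The closest work is the note of Seif and Chen \cite{seifchen24}, which is the simplest earlier analysis we know. It treats exact $k$-means, leaves polylogarithmic factors unspecified, and assumes $m\sigma^2\gtrsim1$. The last assumption is used to bound the number of samples having a one in a given coordinate. (The bound $1.1m\sigma^2$ used in \cite{mitra26} can fail when $m\sigma^2$ is small.) They ask whether the assumption can be removed. Our proof shows that in the model above it can.

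Several of our ingredients are borrowed. Passing from the spectral to the Frobenius norm through rank $2k$ is McSherry's idea \cite{mcsherry01}. Awasthi and Sheffet \cite[Appendix~A]{awasthi12} bound the $k$-means optimum using the projected true centers, and writing cluster averages as a projection is standard (see \cite{cohen15}). Seif and Chen use the norm of the residual to compare averages taken before and after the rank-$k$ approximation. Lemma~\ref{lem:frobenius} merges these observations into a single estimate. The counting in Lemma~\ref{lem:good} is that of Lei and Rinaldo \cite[Lemma~5.3]{lei15}; see also \cite[Lemma~4.2]{loffler21}. Bounding the coordinates of the centers by counting ones is Mitra's idea, and Lemma~\ref{lem:project} is the last step of both earlier proofs, in the form given by Seif and Chen. Lemma~\ref{lem:chernoff} and its proof are due to Ahlswede and Winter \cite{ahlswede02}. Such bounds for sums of rank-one matrices go back to Rudelson \cite{rudelson99}, whom Mitra cites for extensions to other distributions.

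\section{The Algorithm}\label{sec:algorithm}

The \emph{$k$-means cost} of $k$ points, for a given list of vectors, is the sum of the squared distances from each vector to the nearest of the points. The algorithm may use any routine that comes within a factor $10$ of the minimum cost, such as the $(9+\varepsilon)$-approximation of Kanungo et al.\ \cite{kanungo04} chosen in \cite{mitra26}. Grouping the vectors by nearest point gives a partition, and moving each point to the average of its part does not increase the cost.

We restate Mitra's three procedures with samples as columns throughout. The split presupposes that $m$ is even. As in both earlier analyses, the averages in \textsc{Centers} are taken over the original samples.

\begin{algorithm}[ht]
\caption{$\textsc{Cluster}(A,k)$}
\begin{algorithmic}[1]
\STATE Split the columns of $A$ uniformly at random into halves $A_1$ and $A_2$
\STATE $\theta\leftarrow\textsc{Centers}(A_1,k)$ and $\nu\leftarrow\textsc{Centers}(A_2,k)$
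\STATE Run $\textsc{Project}(A_1,\nu)$ and $\textsc{Project}(A_2,\theta)$
\STATE Merge the group of each $\theta_r$ with the group of the nearest $\nu_s$
\STATE \textbf{return} the merged groups
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Centers}(X,k)$}
\begin{algorithmic}[1]
\STATE Truncate the singular value decomposition of $X$ to rank $k$, obtaining $X^{(k)}$
\STATE Run approximate $k$-means on the columns of $X^{(k)}$, obtaining index sets $P_1,\dots,P_k$
\STATE \textbf{return} the column averages $\mu_r^*=\frac1{|P_r|}\sum_{j\in P_r}X_j$ of the nonempty $P_r$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Project}(X,\mu^*)$}
\begin{algorithmic}[1]
\STATE Put each column $v$ of $X$ in the group of a center $\mu_r^*$ such that, for every $s\neq r$,
\[|(v-\mu_r^*)\cdot(\mu_s^*-\mu_r^*)|\le|(v-\mu_s^*)\cdot(\mu_r^*-\mu_s^*)|\]
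\STATE \textbf{return} the groups
\end{algorithmic}
\end{algorithm}

With $g=\mu_s^*-\mu_r^*$ and $x=(v-\mu_r^*)\cdot g$, the test in \textsc{Project} reads $|x|\le\bigl|\|g\|^2-x\bigr|$. This is equivalent to $2x\le\|g\|^2$, and hence to $\|v-\mu_r^*\|\le\|v-\mu_s^*\|$. So \textsc{Project} sends each sample to a nearest center.

\section{Analysis}\label{sec:analysis}

Set
\[
R=\sigma^2(m+n+m\log m),\qquad L=\frac{2R}{\log m},\qquad \rho^2=\frac{225\,ckR}{\wm m}.
\]
The separation condition says exactly that $\|\mu_r-\mu_s\|\ge6\rho$ for $r\ne s$.

We begin with the noise, for which we use the Chernoff bound in the following form.

\begin{lemma}[Ahlswede--Winter]\label{lem:chernoff}
Let $Y_1,\dots,Y_l$ be independent symmetric $d\times d$ random matrices with $0\preceq Y_i\preceq bI$ and $\E Y_i\preceq\sigma^2I$, where $b>0$. Then for $t\ge0$,
\[
\Pr\bigl\{\|Y_1+\dots+Y_l\|>2l\sigma^2+bt\bigr\}\le de^{-t}.
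\]
\end{lemma}

\begin{proof}
Since $e^y\le1+2y$ on $[0,1]$, we have $\E e^{Y_i/b}\preceq e^{2\sigma^2/b}I$. The Golden--Thompson inequality \cite[\S IX.3]{bhatia97} states that $\tr e^{U+V}\le\tr(e^Ue^V)$ for symmetric $U,V$. So the partial sums $S_i$ satisfy
\[
\E\tr e^{S_i/b}\le\tr\bigl(\E e^{S_{i-1}/b}\;\E e^{Y_i/b}\bigr)\le e^{2\sigma^2/b}\,\E\tr e^{S_{i-1}/b}.
\]
Hence $\E e^{\|S_l\|/b}\le\E\tr e^{S_l/b}\le de^{2l\sigma^2/b}$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:noise}
With probability at least $1-2/m$, every row of $A$ has at most $L$ ones and $\|A-M\|^2\le6R$.
\end{lemma}

\begin{proof}
Let $z_i^T$ be the $i$th row of $A-M$. Both $\|z_i\|^2$ and the number of ones in row $i$ of $A$ are sums of $m$ independent $[0,1]$-valued variables, each of mean at most $\sigma^2$. As $(\log^2x)/x$ decreases for $x\ge8$, we have $\sigma^2(m+n)\ge\log^2(m+n)$, and so $L\ge2m\sigma^2+2\log(m+n)$. By Lemma~\ref{lem:chernoff} with $d=b=1$, all $2n$ sums are at most $L$, except with probability $2n/(m+n)^2\le1/m$.

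Let $Y_i=z_iz_i^T$ if $\|z_i\|^2\le L$, and $Y_i=0$ otherwise. These matrices are independent, and $\E Y_i\preceq\E z_iz_i^T\preceq\sigma^2I$ because $z_i$ has independent centered entries. By Lemma~\ref{lem:chernoff} with $d=m$, $b=L$ and $t=2\log m$, we have $\|\sum_iY_i\|\le2n\sigma^2+4R\le6R$, except with probability $1/m$. On the event of the first paragraph, $\sum_iY_i=(A-M)^T(A-M)$.
\end{proof}

The next lemma is the main step. It involves neither randomness nor separation.

\begin{lemma}\label{lem:frobenius}
Run $\textsc{Centers}(X,k)$ on any matrix $X$, and let $C$ be the matrix whose $j$th column is $\mu_r^*$ for $j\in P_r$. Then every matrix $N$ of the same shape with at most $k$ distinct columns satisfies
\[
\|C-N\|_F\le6\sqrt k\,\|X-N\|.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\|X-N\|$. We have $X^{(k)}=QX$ and $C=X\Pi$, where $Q$ and $\Pi$ are the orthogonal projections onto the span of the top $k$ left singular vectors and the span of the indicator vectors of the $P_r$, respectively. Thus
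\[
C-N=\underbrace{(X-N)-(X-QX)(I-\Pi)}_{G}\;-\;\underbrace{QX(I-\Pi)}_{H}.
\]
Among matrices of rank at most $k$, the truncation $QX$ is closest to $X$ in spectral norm. So $\|X-QX\|\le\varepsilon$, and $\|G\|\le2\varepsilon$. Next, $\|H\|_F^2$ is the sum of the squared distances from the columns of $QX$ to the averages of their parts. The distinct columns of $QN$ are a competing $k$-means solution, so
\[
\|H\|_F^2\le10\,\|Q(X-N)\|_F^2\le10k\varepsilon^2 .
\]
Let $W$ be the orthogonal projection onto the column space of $C-N$. Its rank is at most $2k$, and therefore
\[
\|C-N\|_F=\|WG-WH\|_F\le\sqrt{2k}\,\|G\|+\|H\|_F\le(\sqrt8+\sqrt{10})\sqrt k\,\varepsilon\le6\sqrt k\,\varepsilon.\qedhere
\]
\end{proof}

Let $B=6L/(\wm m)$. Call a list of $k$ vectors \emph{good} if it can be numbered $\mu_1^*,\dots,\mu_k^*$ so that
\[
\|\mu_r^*-\mu_r\|\le\rho\quad\text{and}\quad\mu_r^*\in[0,B]^n\qquad\text{for all }r.
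\]
We always number a good list in this way.

\begin{lemma}\label{lem:good}
Suppose that every row of $A$ has at most $L$ ones and $\|A-M\|^2\le cR$. If a half $X$ of $A$ contains at least $\wm m/3$ samples from every $T_r$, then $\textsc{Centers}(X,k)$ returns a good list.
\end{lemma}

\begin{proof}
Let $N$ be the corresponding half of $M$, so that $\|X-N\|^2\le cR$. By Lemma~\ref{lem:frobenius}, at most $36ckR/\rho^2<\wm m/6$ columns of $C-N$ are longer than $\rho$. Hence, for every $r$, at least $\wm m/6$ columns of $C$ lie in the closed ball of radius $\rho$ around $\mu_r$. These $k$ balls are disjoint and at most $k$ centers are returned. So each ball contains exactly one of them, and that center is an average of at least $\wm m/6$ samples. Its coordinates therefore lie between $0$ and $L/(\wm m/6)=B$.
\end{proof}

It remains to see that a good list classifies a fresh sample correctly.

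\begin{lemma}\label{lem:project}
Fix a good list $\mu^*$ and indices $r\ne s$. If $v$ is drawn from $D_r$, then
\[
\Pr\bigl\{\|v-\mu_s^*\|\le\|v-\mu_r^*\|\bigr\}\le m^{-3}.
\]
\end{lemma}

\begin{proof}
The vector $g=\mu_s^*-\mu_r^*$ has length at least $4\rho$ and coordinates in $[-B,B]$. The event in question is $(v-\mu_r^*)\cdot g\ge\frac12\|g\|^2$, which implies
\[
(v-\mu_r)\cdot g\ \ge\ \tfrac12\|g\|^2-\rho\|g\|\ \ge\ \tfrac14\|g\|^2 .
\]
The variables $x_i=(v(i)-\mu_r(i))\,g(i)/B$ are independent, have mean zero, and lie in $[-1,1]$, where $e^x\le1+x+x^2$. So $\E e^{x_i}\le\exp(\sigma^2g(i)^2/B^2)$. From $B=12R/(\wm m\log m)$ we get $B\ge8\sigma^2$ and $\rho^2/B\ge2\log m$. Markov's inequality for $\exp(\sum_ix_i)$ now bounds the probability by
\[
\exp\Bigl(\frac{\sigma^2\|g\|^2}{B^2}-\frac{\|g\|^2}{4B}\Bigr)\le\exp\Bigl(-\frac{\|g\|^2}{8B}\Bigr)\le\exp\Bigl(-\frac{2\rho^2}{B}\Bigr)\le m^{-3}.\qedhere
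\]
\end{proof}

We can now prove Mitra's theorem.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, assume \eqref{eq:separation} with $c=6$. Then $\textsc{Cluster}(A,k)$ returns exactly the partition $T_1,\dots,T_k$ with probability at least
\[
1-\frac3m-2ke^{-\wm m/18}.
\]
\end{theorem}

\begin{proof}
Let $h_r$ be the number of samples of $T_r$ placed in $A_1$. Hoeffding's inequality for sampling without replacement \cite{hoeffding63} gives $\Pr\{|h_r-|T_r|/2|\ge t|T_r|\}\le2e^{-2t^2|T_r|}$. Taking $t=1/6$, each half contains at least a third of every cluster, except with probability $2ke^{-\wm m/18}$. By Lemmas~\ref{lem:noise} and~\ref{lem:good}, both $\theta$ and $\nu$ are therefore good, except with probability $2/m+2ke^{-\wm m/18}$.

Given the split, each sample is independent of the list used to classify it, since that list is computed from the other half. Lemma~\ref{lem:project} and a union bound over at most $mk\le m^2$ pairs of a sample and a wrong center show that the probability that some sample is misclassified by a good list is at most $1/m$.

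Finally, if both lists are good, then $\|\theta_r-\nu_r\|\le2\rho<4\rho\le\|\theta_r-\nu_s\|$ for $s\ne r$. So the groups are merged correctly.
\end{proof}

\begin{remark}[The probability]
Since $\wm m\ge8100k$, the failure probability tends to zero whenever the size $\wm m$ of the smallest cluster tends to infinity, however $k$, $n$ and $\sigma$ vary. The earlier proofs take the balance of the split for granted, but some term depending on $\wm m$ is unavoidable. For example, take $k=2$, $\sigma=1$, $\mu_1=(1,\dots,1)$, $\mu_2=0$, $|T_1|=10^6$ and $n=m^2\to\infty$. Then \eqref{eq:separation} holds. With probability bounded away from zero, all of $T_1$ falls in $A_1$, and every center computed from $A_2$ is zero.
\end{remark}

\begin{remark}[The constant]
In \cite{mitra26} the letter $c$ also denotes the constant in Vu's estimate $\|A-M\|^2\le c\sigma^2(m+n)$, which holds with probability $1-o(1)$. Such a constant is at least $1$, as the length of a single column shows when $m\ll n$ and $\mu_1(i)=\sigma^2\to0$. Lemmas~\ref{lem:good} and~\ref{lem:project} hold for every $c\ge1$, and $\sigma^2(m+n)\le R$. So the same proof also gives the theorem for that value of $c$, with the $o(1)$ added to the failure probability.
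\end{remark}

The argument also covers the spherical Gaussians mentioned in \cite{mitra26}. Let $D_r$ be Gaussian with mean $\mu_r\in\mathbb R^n$ and covariance $\sigma^2I$, and drop the conditions on the number of ones and on the coordinates of a good list. The bound on $\E e^{x_i}$ in Lemma~\ref{lem:project} then holds for every $g$. Lemma~\ref{lem:noise} is replaced by the estimate $\Pr\{\|A-M\|>\sigma(\sqrt m+\sqrt n+t)\}\le e^{-t^2/2}$ of \cite[Theorem~II.13]{davidson01}, which for $t=\sqrt{2\log m}$ gives $\|A-M\|^2\le3R$ except with probability $1/m$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.

\end{document}
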